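# Exact linearization and gap-independent acceleration with preconditioning for symmetric eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Chen proved that a preconditioned momentum method, started very close to the solution, computes the smallest eigenvalue of a symmetric positive definite pencil at the rate $1-C(\mathsf{gap}/\kappa)^{1/2}$. We obtain a stronger theorem for the parameter-free generalized Davidson method. From every initial vector with Rayleigh quotient below $\lambda_2$, its residuals and eigenvalue errors are *exactly* the residuals and squared energy errors of preconditioned conjugate gradients on one linear system. We enclose the matrix of this system with sharp constants that depend neither on the preconditioner nor on the number of steps. Consequently, the first spectral gap in the rate can be replaced by any later gap, at the price of an additive logarithmic delay. For elliptic problems with Schwarz preconditioners, the rate becomes $1-C\kappa^{-1/2}$ with an absolute constant $C$. A randomized initialization removes the condition on the initial vector.

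## 1 Introduction

Let $A$ and $M$ be symmetric positive definite $n\times n$ matrices, with eigenpairs
$$Au_i=\lambda_iMu_i,\qquad 0<\lambda_1<\lambda_2\le\dots\le\lambda_n,$$
where the $u_i$ are $M$-orthonormal. We wish to compute $\lambda_1$ by minimizing the Rayleigh quotient $\mathsf{Rq}(x)=x^{\mathsf T}Ax/x^{\mathsf T}Mx$ with the help of a symmetric positive definite preconditioner $B$. Let $\nu_{\min}$ and $\nu_{\max}$ be the extreme eigenvalues of $B^{-1}A$. For $1\le k\le n-1$ and an initial vector $x_0$, put
$$\kappa_\nu=\frac{\nu_{\max}}{\nu_{\min}},\qquad \mathsf{gap}_k=1-\frac{\lambda_1}{\lambda_{k+1}},\qquad \kappa_k=\kappa_\nu\frac{\mathsf{gap}_{n-1}}{\mathsf{gap}_k},\qquad \epsilon=\frac{\mathsf{Rq}(x_0)-\lambda_1}{\lambda_2-\lambda_1}.$$

**Accelerated preconditioned eigensolvers.** Preconditioned gradient iterations converge whenever $\epsilon<1$, at a rate of the form $1-C\,\mathsf{gap}_1/\kappa_\nu$ [2]. An alternative initial condition is given in [1]. Knyazev [9] conjectured a square-root improvement for the locally optimal preconditioned conjugate gradient (LOPCG) method; see [20] for a recent local analysis.

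Shao and Chen [18] proved such an improvement for their Riemannian Acceleration with Preconditioning (RAP). Their main theorem is
$$\mathsf{Rq}(x_m)-\lambda_1\le2\Bigl(1-\frac1{2\sqrt{\kappa_B}}\Bigr)^m\bigl(\mathsf{Rq}(x_0)-\lambda_1\bigr).\tag{1}$$
Here $\kappa_B\ge\kappa_1$ depends on an additional measure of the preconditioner, the leading angle, and the hypothesis on $x_0$ forces $\epsilon<1/(88\kappa_B^2)$. The later method EPIC [19] avoids the leading angle. Its rate is still governed by $\kappa_1$, and its guaranteed region of convergence still shrinks as $\kappa_\nu$ grows. Both methods take convexity and smoothness constants as input.

**Eigensolvers and conjugate gradients.** The usual benchmark for a preconditioned eigensolver is the preconditioned conjugate gradient (PCG) method for $(A-\lambda_1M)x=0$, which requires knowing $\lambda_1$ [9]. The generalized Davidson (GD) method [5, 13] and its variants are observed to follow this benchmark closely [21].

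The closest earlier work known to us is that of Ovtchinnikov [16], who proved Krylov-type acceleration estimates for GD. Wu, Xue and Stathopoulos [23] compare locally and globally optimal iterations as the initial error tends to zero. We are not aware of an earlier exact equivalence with PCG.

Inner–outer methods [6, 8, 14, 15] inherit polynomial bounds from a Krylov method with a frozen shift. There the polynomial starts afresh with each new shift, and the estimate for one cycle has a remainder that further inner steps do not reduce.

**Outlying eigenvalues.** For linear systems, a few outlying eigenvalues delay PCG but do not determine its rate [3]. Single-vector Krylov eigensolvers without preconditioning have a similar robustness [12]. Estimates such as (1) do not capture this effect. We recover it by identifying the eigensolver with exact PCG on a nearby matrix. This viewpoint comes from Greenbaum's analysis of rounding errors [7], although our perturbation and our proof are different.

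**Paper organization.** In Section 2, we show that Rayleigh–Ritz approximation on any chain of subspaces is Galerkin approximation of one linear system. The relative perturbation of the matrix lies between $1-\epsilon$ and $(1-\epsilon)^{-1}$, and both constants are sharp.

In Section 3, we deduce that GD is exactly PCG on this system (Theorem 5). We then prove our improvement of (1): for every $B$, every $x_0$ with $\mathsf{Rq}(x_0)<\lambda_2$, and all $k$ simultaneously,
$$\mathsf{Rq}(x_m)-\lambda_1\le4\prod_{i=1}^{k-1}\Bigl(\frac{73\,\mathsf{gap}_k}{\mathsf{gap}_i}\Bigr)^2\exp\Bigl(-\frac{4(1-\epsilon)(m-1)}{\sqrt{\kappa_k}}\Bigr)\bigl(\mathsf{Rq}(x_0)-\lambda_1\bigr).\tag{2}$$
The main gain lies in the choice $k>1$. For example, let $\lambda_3\ge2\lambda_1$ and $\epsilon\le1/2$. The number of steps that reduces the error by a factor $\eta\le 1/2$ improves
$$\text{from}\quad\mathcal O\Bigl(\sqrt{\frac{\kappa_\nu}{\mathsf{gap}_1}}\,\ln\frac1\eta\Bigr)\quad\text{to}\quad\mathcal O\Bigl(\sqrt{\kappa_\nu}\,\ln\frac1{\eta\,\mathsf{gap}_1}\Bigr).$$
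Like RAP, GD applies the preconditioner once per step. Unlike RAP, it stores its search directions; Remark 13 bounds the storage needed.

Section 4 removes the initial condition by a randomized first phase, and Section 5 treats Schwarz preconditioners. Three technical proofs are given in the appendix.

**Notations.** For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. For $X\succeq0$ we write $\|z\|_X^2=z^{\mathsf T}Xz$. The entrywise product is $X\circ Y$, and $X^{\circ p}$ is the entrywise power. Arithmetic is exact throughout.

## 2 Linearization of Rayleigh–Ritz approximations

The preconditioner plays no role in this section.

### 2.1 Ritz pairs on nested subspaces

Let $\mathcal V_0\subseteq\mathcal V_1\subseteq\cdots$ be nonzero subspaces of $\mathbb R^n$, and let $x_j$ minimize $\mathsf{Rq}$ on $\mathcal V_j$. Assume $0<\epsilon<1$. Any second Ritz value is at least $\lambda_2$, so $x_j$ is unique up to scaling. Also $u_1^{\mathsf T}Mx_j\ne0$, since $\mathsf{Rq}(x_j)<\lambda_2$. For the analysis we choose the scaling
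$$x_j=u_1+e_j,\qquad e_j\in\mathcal U:=\mathrm{span}\{u_2,\dots,u_n\}.$$
Define
$$K=A-\lambda_1M,\qquad\delta_j=\mathsf{Rq}(x_j)-\lambda_1,\qquad r_j=Ax_j-\mathsf{Rq}(x_j)Mx_j=Ke_j-\delta_jMx_j.$$
The errors $\delta_j$ are nonincreasing, and $r_j\perp\mathcal V_j$.

Let $Z$ have the columns $u_i/\sqrt{\lambda_i-\lambda_1}$ for $2\le i\le n$, and let $S=ZZ^{\mathsf T}$. Then
$$Z^{\mathsf T}KZ=I,\qquad SMu_1=0,\qquad SKz=z\ \ (z\in\mathcal U),\qquad MSM\preceq\frac{M}{\lambda_2-\lambda_1}.\tag{3}$$
Fix $m$, and introduce four matrices indexed by $0\le i,j\le m$:
$$G_{ij}=\min\{\delta_i,\delta_j\},\qquad\Gamma_{ij}=r_i^{\mathsf T}Sr_j,\qquad E_{ij}=e_i^{\mathsf T}Ke_j,\qquad F_{ij}=e_i^{\mathsf T}Me_j.$$

For Galerkin approximations of a linear system, orthogonality would give $\Gamma=E=G$. Entrywise closeness of $\Gamma$ and $G$ is not enough for our purpose, because $G$ is nearly singular whenever a step makes little progress. We therefore compare them in the order $\preceq$.

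Two standard facts will be used. First, for $t_i\ge0$, the matrix $(\min\{t_i,t_j\})$ is the Gram matrix in $L^2$ of the indicator functions of $[0,t_i]$. Hence it is positive semidefinite. With $\delta=(\delta_0,\dots,\delta_m)^{\mathsf T}$, the Cauchy–Schwarz inequality on $[0,\delta_0]$ also gives
$$\delta\delta^{\mathsf T}\preceq\delta_0G.\tag{4}$$
Second, by the Schur product theorem, $X\succeq0$ and $Y\preceq Y'$ imply $X\circ Y\preceq X\circ Y'$.

**Lemma 1.** *Suppose $\lambda_2-\lambda_1=1$. Let $s_j=\delta_j/(1-\delta_j)$ and $\widehat G_{ij}=\min\{s_i,s_j\}$. Then*
$$E=G+G\circ F\qquad\text{and}\qquad0\preceq F\preceq\widehat G.$$

*Proof.* For $i\le j$, the relation $x_i^{\mathsf T}r_j=0$ reads $E_{ij}=\delta_j(1+F_{ij})$. By symmetry, this proves the identity.

Since $\|z\|_M\le\|z\|_K$ on $\mathcal U$, we have $0\preceq F\preceq E=G+G\circ F$. Repeated use of the Schur product theorem yields
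$$F\preceq G+G^{\circ2}+\dots+G^{\circ p}+G^{\circ p}\circ F.$$
The entries of $G$ lie in $[0,\epsilon]$, so the right-hand side tends to $\widehat G$ as $p\to\infty$. ∎

### 2.2 Analysis for residuals

The following estimate is the key to all later results on GD.

**Theorem 2.** *For any nested subspaces with $0<\epsilon<1$, and any $m$,*
$$(1-\epsilon)G\preceq\Gamma\preceq(1-\epsilon)^{-1}G.$$

*Proof.* Rescaling $A$ multiplies $G$ and $\Gamma$ by the same factor. We may thus assume $\lambda_2-\lambda_1=1$, so that $\delta_0=\epsilon$.

*Lower bound.* Given $c\in\mathbb R^{m+1}$, put
$$z=\sum_jc_je_j,\qquad y=\sum_jc_j\delta_je_j,\qquad\alpha=(c^{\mathsf T}Gc)^{1/2},\qquad\beta=\bigl(c^{\mathsf T}(G\circ F)c\bigr)^{1/2}.$$
By (3) and Lemma 1, $\|Kz\|_S^2=\|z\|_K^2=\alpha^2+\beta^2$. By (3) and (4),
$$\|My\|_S^2\le\|y\|_M^2=c^{\mathsf T}\bigl((\delta\delta^{\mathsf T})\circ F\bigr)c\le\epsilon\beta^2.$$
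The vector $\sum_jc_jr_j$ differs from $Kz-My$ by a multiple of $Mu_1$. Therefore
$$(c^{\mathsf T}\Gamma c)^{1/2}=\|Kz-My\|_S\ge\sqrt{\alpha^2+\beta^2}-\sqrt\epsilon\,\beta\ge\sqrt{1-\epsilon}\,\alpha,$$
where the last step is the Cauchy–Schwarz inequality in $\mathbb R^2$.

*Upper bound.* Let $F'_{ij}=e_i^{\mathsf T}MSMe_j$, so that $F'\preceq F$ by (3). Expanding $\Gamma$ and using Lemma 1,
$$\Gamma_{ij}=E_{ij}-(\delta_i+\delta_j)F_{ij}+\delta_i\delta_jF'_{ij}=G_{ij}-\max\{\delta_i,\delta_j\}F_{ij}+\delta_i\delta_jF'_{ij}.$$
Hence $\Gamma\preceq G+X\circ F$, where, with $w_i=1-\delta_i$,
$$X_{ij}=\delta_i\delta_j-\max\{\delta_i,\delta_j\}=-w_iw_j\max\{s_i,s_j\}.$$
The matrix $X'=X+s_0ww^{\mathsf T}$ has entries $w_iw_j\min\{s_0-s_i,\,s_0-s_j\}$. Thus $X'\succeq0$ and $X'\succeq X$, and Lemma 1 gives
$$X\circ F\preceq X'\circ F\preceq X'\circ\widehat G.$$
Since $w_iw_j\min\{s_i,s_j\}=G_{ij}-\delta_i\delta_j$ and $w_is_i=\delta_i$, we have
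$$X'\circ\widehat G=s_0(G-\delta\delta^{\mathsf T})-\delta\delta^{\mathsf T}.$$
It follows that $\Gamma\preceq(1+s_0)(G-\delta\delta^{\mathsf T})\preceq(1+s_0)G$. Finally, $1+s_0=(1-\epsilon)^{-1}$. ∎

### 2.3 An equivalent linear system

Let $P=I-x_0u_1^{\mathsf T}M$ be the projector onto $\mathcal U$ along $x_0$, and put
$$K_0=P^{\mathsf T}(A-\lambda_1M)P.$$
This matrix defines the same quadratic form as $K$ on $\mathcal U$, and its kernel is spanned by $x_0$.

**Theorem 3.** *Let $\mathcal V_0\subset\dots\subset\mathcal V_N$ satisfy $\dim\mathcal V_j=j+1$, and let $0<\epsilon<1$. There are a symmetric matrix $\widetilde K$ with*
$$(1-\epsilon)K_0\preceq\widetilde K\preceq(1-\epsilon)^{-1}K_0,\tag{5}$$
*a solution $y_*$ of $\widetilde Ky=r_0$, and vectors $y_j\in\mathcal V_j$ such that*
$$r_0-\widetilde Ky_j=r_j\qquad\text{and}\qquad\|y_*-y_j\|_{\widetilde K}^2=\delta_j\qquad(0\le j\le N).\tag{6}$$
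*In particular, $y_j$ is a Galerkin solution of $\widetilde Ky=r_0$ in $\mathcal V_j$.*

*Proof.* By extending the chain, we may assume $N=n-1$.

Suppose first that $\delta_0>\delta_1>\dots>\delta_{n-1}=0$. Take $m=n-2$ and $R=[r_0,\dots,r_{n-2}]$. The matrix $G$ is positive definite, since the indicator functions that generate it are linearly independent. Define
$$\widetilde K=RG^{-1}R^{\mathsf T}.$$
The matrix $C=G^{-1/2}R^{\mathsf T}Z$ is square, and $CC^{\mathsf T}=G^{-1/2}\Gamma G^{-1/2}$. By Theorem 2, the eigenvalues of $CC^{\mathsf T}$ lie in $[1-\epsilon,(1-\epsilon)^{-1}]$. The same then holds for $C^{\mathsf T}C=Z^{\mathsf T}\widetilde KZ$. Now $Z^{\mathsf T}K_0Z=I$, both $\widetilde K$ and $K_0$ annihilate $x_0$, and $\mathbb R^n=\mathrm{span}\{x_0\}\oplus\mathcal U$. This proves (5).

Since $R^{\mathsf T}Z$ is invertible, for each $j$ there is a vector $z_j\in\mathcal U$ with
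$$r_i^{\mathsf T}z_j=\min\{\delta_i,\delta_j\}\qquad(0\le i\le n-2).$$
It satisfies $\widetilde Kz_j=r_j$ and $\|z_j\|_{\widetilde K}^2=\delta_j$. Thus (6) holds with $y_*=z_0$ and $y_j=z_0-z_j$. For $i\ge j$ we have $r_i^{\mathsf T}y_j=\delta_i-\delta_i=0$. The $n-1-j$ independent vectors $r_j,\dots,r_{n-2}$ form a basis of $\mathcal V_j^\perp$, so $y_j\in\mathcal V_j$.

For a general chain, write $\mathcal V_j=\mathrm{span}\{x_0,v_1,\dots,v_j\}$. We keep $x_0$ fixed and perturb $v_1,v_2,\dots$ in turn. Suppose the perturbed space $\mathcal V_j'$ does not contain $u_1$, as is the case for $j=0$. Then its residual $r_j'$ is nonzero. Choose $v_{j+1}'$ arbitrarily close to $v_{j+1}$ so that $(r_j')^{\mathsf T}v_{j+1}'\ne0$ and, if $j\le n-3$, so that $v'_{j+1}\notin\mathcal V_j'+\mathrm{span}\{u_1\}$. This excludes at most two proper subspaces. The first condition gives $\delta_{j+1}'<\delta_j'$, and the second gives $u_1\notin\mathcal V_{j+1}'$.

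The first part of the proof applies to each perturbed chain. By (5) and (6), the resulting matrices $\widetilde K$ and vectors $z_j\in\mathcal U$ are uniformly bounded. The Ritz pairs depend continuously on the subspaces, because the smallest Ritz values are simple. Passing to a convergent subsequence as the perturbation vanishes completes the proof. ∎

**Proposition 4.** *Both constants in (5) are sharp. More precisely, for every $\epsilon_*\in(0,1)$ there is a sequence of examples with $n=3$ and $\epsilon\to\epsilon_*$ for which (6) and $\alpha K_0\preceq\widetilde K\preceq\beta K_0$, with $\alpha>0$, force*
$$\limsup\alpha\le1-\epsilon_*\qquad\text{and}\qquad\liminf\beta\ge(1-\epsilon_*)^{-1}.$$

*Proof.* See Appendix A.1. ∎

## 3 Davidson acceleration with preconditioning

### 3.1 Equivalence with conjugate gradients

RAP and LOPCG minimize the Rayleigh quotient over three vectors in each step. GD keeps all earlier directions and needs no parameters.

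> **Algorithm 1: Generalized Davidson method [5, 13]**
>
> **Input:** matrices $(A,M)$, preconditioner $B$, initial vector $x_0$. Set $\mathcal V_0=\mathrm{span}\{x_0\}$.
>
> **For** $j=0,1,2,\dots$:
> 1. Compute $r_j=Ax_j-\mathsf{Rq}(x_j)Mx_j$, and stop if $r_j=0$.
> 2. Set $\mathcal V_{j+1}=\mathcal V_j+\mathrm{span}\{B^{-1}r_j\}$.
> 3. Let $x_{j+1}$ minimize $\mathsf{Rq}$ on $\mathcal V_{j+1}$.

Each step needs one new product with each of $A$, $M$ and $B^{-1}$. The scaling of $x_j$ does not affect the subspaces, so we keep the scaling of Section 2. After termination, we regard the iterates as constant.

**Theorem 5.** *Let $B$ be any symmetric positive definite matrix, and let $\lambda_1<\mathsf{Rq}(x_0)<\lambda_2$. There is a symmetric matrix $\widetilde K$ satisfying (5) with the following property. Apply PCG with preconditioner $B$ and initial guess zero to the consistent system $\widetilde Ky=r_0$. At every step $j$, its residual is the residual $r_j$ of Algorithm 1, and its squared energy error is $\mathsf{Rq}(x_j)-\lambda_1$.*

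*Proof.* If $r_j\ne0$, then $r_j^{\mathsf T}B^{-1}r_j>0$, and so $B^{-1}r_j\notin\mathcal V_j$. Hence Theorem 3 applies to the whole chain generated by Algorithm 1. Let $\widetilde K$ and $y_j$ be as in that theorem.

The $j$th PCG iterate is a Galerkin solution in the span of the first $j$ preconditioned PCG residuals. Suppose inductively that these residuals are $r_0,\dots,r_{j-1}$. Then this span and $x_0$ together generate $\mathcal V_j$. Since $\widetilde Kx_0=0$, subtracting a multiple of $x_0$ from $y_j$ gives a Galerkin solution in the PCG search space. Galerkin solutions are unique modulo $\ker\widetilde K$, so (6) gives the claim at step $j$. ∎

**Remark 6.** Let $\tau_1\le\dots\le\tau_{n-1}$ be the eigenvalues of the pencil $(K,B)$ restricted to $\mathcal U$. They interlace the eigenvalues of $B^{-1}K_0$, and also those of $B^{-1}(A-\lambda_1M)$, the matrix of Knyazev's benchmark. Moreover, $\widetilde K\to A-\lambda_1M$ as $\epsilon\to0$. The matrix $\widetilde K$ depends on the run and serves only for the analysis.

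### 3.2 Analysis for convergence rate

We shall want to restart the analysis at a later step, without restarting the method. We therefore consider any nested subspaces, with $\mathcal V_0$ of any dimension, such that
$$B^{-1}r_j\in\mathcal V_{j+1}\qquad\text{for all }j.\tag{7}$$
This also covers the smallest Ritz value of unrestarted block Davidson methods.

**Lemma 7.** *Assume (7), $\epsilon<1$ and $\delta_m>0$. There are numbers $0<\zeta_1\le\dots\le\zeta_{m+1}$ with the following properties.*

1. *For every $i$, we have $\zeta_i\ge(1-\epsilon)\tau_i$.*
2. *For $0\le l\le n-2$, at most $l+1$ of the $\zeta_i$ exceed $\tau_{n-1-l}/(1-\epsilon)$.*
3. *If $q$ is a polynomial of degree at most $m$ with $q(0)=1$, then $\delta_m\le\delta_0\max_iq(\zeta_i)^2$.*

*Proof.* The residuals $r_0,\dots,r_m$ are nonzero. By (7), they are mutually $B^{-1}$-orthogonal. Since they are also orthogonal to $x_0$, we have $m+1\le n-1$. Moreover, $r_j$ is not orthogonal to $\mathcal V_{j+1}$, so $\delta_0>\dots>\delta_m>0$.

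Let $L$ be the lower triangular matrix of ones. Then
$$G=L^{\mathsf T}\mathrm{diag}(\delta_0-\delta_1,\dots,\delta_{m-1}-\delta_m,\delta_m)L.$$
As $L^{-1}$ is bidiagonal, $G^{-1}$ is tridiagonal. Put $d_j=\|r_j\|_{B^{-1}}$ and $D=\mathrm{diag}(d_j)$, and let $\zeta_i$ be the eigenvalues of the positive definite tridiagonal matrix $T=DG^{-1}D$.

The matrix $Q=B^{-1/2}[r_0,\dots,r_m]D^{-1}$ has orthonormal columns, and Theorem 2 becomes
$$(1-\epsilon)T^{-1}\preceq Q^{\mathsf T}B^{1/2}SB^{1/2}Q\preceq(1-\epsilon)^{-1}T^{-1}.$$
The eigenvalues of $B^{1/2}SB^{1/2}$ are zero and those of $Z^{\mathsf T}BZ$, namely $\tau_1^{-1},\dots,\tau_{n-1}^{-1}$. Cauchy's interlacing theorem proves items 1 and 2.

Let $\xi_0,\dots,\xi_m$ be the coordinate vectors. Since $\xi_m^{\mathsf T}T^i\xi_0=0$ for $0\le i<m$, the Cauchy–Schwarz inequality in the $T^{-1}$ inner product gives
$$\frac{\delta_m}{d_0d_m}=\xi_m^{\mathsf T}T^{-1}\xi_0=\xi_m^{\mathsf T}T^{-1}q(T)\xi_0\le\max_i|q(\zeta_i)|\,\frac{\sqrt{\delta_0\delta_m}}{d_0d_m}.$$
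This is item 3. ∎

The next lemma is a version of the classical outlier construction for PCG [3].

**Lemma 8.** *Let $0<a\le b$. Let $\Sigma$ consist of the interval $[a,b]$, points $\zeta_1,\dots,\zeta_p\in(0,a)$, and at most $l$ points larger than $b$. For every $m\ge0$, there is a polynomial $q$ of degree at most $m$ with $q(0)=1$ and*
$$\max_\Sigma|q|\le2\exp\bigl(-2(m-l)\sqrt{a/b}\bigr)\prod_{i=1}^p\frac{73a}{\zeta_i}.$$

*Proof.* See Appendix A.2. ∎

**Theorem 9.** *Assume (7) and $\mathsf{Rq}(x_0)<\lambda_2$. Let $1\le k\le n-1$ and $0\le l\le n-2$. Suppose that $0<a_1\le\dots\le a_k\le b$ satisfy $a_i\le\tau_i$ and $b\ge\tau_{n-1-l}$. Then, for all $m\ge0$,*
$$\delta_m\le4\prod_{i=1}^{k-1}\Bigl(\frac{73a_k}{a_i}\Bigr)^2\exp\Bigl(-4(1-\epsilon)(m-l-1)\sqrt{a_k/b}\Bigr)\delta_0.\tag{8}$$
*In particular, Algorithm 1 converges monotonically and satisfies (2) for every $k$.*

*Proof.* We may assume $\delta_m>0$. Consider the interval $[(1-\epsilon)a_k,\ b/(1-\epsilon)]$. By Lemma 7, at most $k-1$ of the $\zeta_i$ lie below it, and these satisfy $(1-\epsilon)a_k/\zeta_i\le a_k/a_i$. At most $l+1$ of them lie above it. Inserting the polynomial of Lemma 8 into item 3 of Lemma 7 proves (8).

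The subspace $\mathrm{span}\{u_{i+1},\dots,u_n\}$ has codimension $i-1$ in $\mathcal U$, and on it
$$\|z\|_K^2\ge\mathsf{gap}_i\|z\|_A^2\ge\nu_{\min}\mathsf{gap}_i\|z\|_B^2.$$
The Courant–Fischer theorem gives $\tau_i\ge\nu_{\min}\mathsf{gap}_i$. Similarly, $K\preceq\mathsf{gap}_{n-1}A$ gives $\tau_{n-1}\le\nu_{\max}\mathsf{gap}_{n-1}$. Taking $a_i=\nu_{\min}\mathsf{gap}_i$, $b=\nu_{\max}\mathsf{gap}_{n-1}$ and $l=0$ yields (2). ∎

The factor $1-\epsilon$ affects only the lower-order terms of the iteration count. Let
$$D_k=\ln4+2\sum_{i=1}^{k-1}\ln\frac{73\,\mathsf{gap}_k}{\mathsf{gap}_i}.$$

**Corollary 10.** *Let $\mathsf{Rq}(x_0)<\lambda_2$ and $0<\eta\le e^{-1}$. Algorithm 1 achieves $\delta_m\le\eta\delta_0$ as soon as, for some $k$,*
$$m\ge\frac{\sqrt{\kappa_k}}4\Bigl(\ln\frac1\eta+\frac{3D_k+2+\ln\ln(1/\eta)}{1-\epsilon}\Bigr)+4.$$

*Proof.* Put $\ell=\ln(1/\eta)\ge1$. By (2), after
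$$m_1=1+\Bigl\lceil\frac{\sqrt{\kappa_k}\,\bigl(D_k+\ln(2\ell)\bigr)}{4(1-\epsilon)}\Bigr\rceil$$
steps, the relative error $\epsilon'=\delta_{m_1}/(\lambda_2-\lambda_1)$ is at most $1/(2\ell)$. Hence $(1-\epsilon')^{-1}\le1+1/\ell$.

Apply Theorem 9 to the chain starting at $\mathcal V_{m_1}$. Since $(1+1/\ell)(D_k+\ell)\le\ell+1+2D_k$, a further
$$m_2=1+\bigl\lceil\tfrac14\sqrt{\kappa_k}\,(\ell+1+2D_k)\bigr\rceil$$
steps reduce the error by the factor $\eta$. The sum $m_1+m_2$ does not exceed the stated bound. ∎

**Remark 11.** Theorem 9 and Corollary 10 strengthen (1) in three respects.

- The rate is governed by any $\kappa_k$. For fixed $k>1$ and $\epsilon\le1/2$, the first gap enters the iteration count only through a logarithm, which is added to $\ln(1/\eta)$ rather than multiplied by it.
- The initial condition $\epsilon=\mathcal O(\kappa_B^{-2})$ becomes $\epsilon<1$, and no leading angle is involved. No larger sublevel set of $\mathsf{Rq}$ is possible, since the method stops at $x_0=u_2$.
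- The coefficient of $\ln(1/\eta)$ is the Chebyshev value $\sqrt{\kappa_k}/4$, against about $2\sqrt{\kappa_B}$ in (1).

**Remark 12.** Estimate (8) also discounts outliers of the preconditioner. Let $\nu_1\le\dots\le\nu_n$ be the eigenvalues of $B^{-1}A$, and let $k+j+l\le n-1$. In the proof of Theorem 9, impose in addition $B$-orthogonality to the first $j$ eigenvectors of $B^{-1}A$. This gives $\tau_{k+j}\ge\nu_{j+1}\mathsf{gap}_k$. Interlacing and $K\preceq A$ give $\tau_{n-1-l}\le\nu_{n-l}$. For $\epsilon\le1/2$, the error is therefore reduced by the factor $\eta$ within
$$l+\mathcal O\biggl(\sqrt{\frac{\nu_{n-l}}{\nu_{j+1}\mathsf{gap}_k}}\Bigl((k+j)\ln\frac{2\nu_{j+1}}{\nu_1\mathsf{gap}_1}+\ln\frac1\eta\Bigr)\biggr)$$
steps.

**Remark 13.** Storage need not grow with the accuracy. Restart Algorithm 1 from its current iterate every $m_0$ steps, where
$$m_0\ge2+\frac{D_k\sqrt{\kappa_k}}{2(1-\epsilon)}.$$
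By (2), each cycle multiplies the error by at most $\exp\bigl(-2(1-\epsilon)m_0/\sqrt{\kappa_k}\bigr)$. Thus half of the exponent is retained with $\mathcal O(m_0)$ stored vectors.

## 4 Randomized initialization

The condition $\mathsf{Rq}(x_0)<\lambda_2$ is demanding when $\mathsf{gap}_1$ is small. We now show that it can be met at a cost that is only polylogarithmic in $1/\mathsf{gap}_1$. We use the preconditioned Lanczos method [8, 14], with a fresh random vector for each shift in the spirit of [10].

> **Algorithm 2: Randomized preconditioned Lanczos initialization**
>
> **Input:** matrices $(A,M)$, preconditioner $B$, any $z_0\ne0$, integers $s$ and $N$.
>
> **For** $i=0,\dots,N-1$:
> 1. Set $\sigma_i=\mathsf{Rq}(z_i)$ and $C_i=B^{-1}(A-\sigma_iM)$. Draw an independent standard Gaussian vector $\omega_i$.
> 2. Let $y_i$ maximize $y^{\mathsf T}(\sigma_iM-A)y/y^{\mathsf T}By$ on $\mathrm{span}\{C_i^jB^{-1}\omega_i:0\le j\le s\}$.
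> 3. Let $z_{i+1}$ be whichever of $z_i$ and $y_i$ has the smaller Rayleigh quotient.

Step 2 is the Lanczos method in the $B$ inner product. If $y_i$ is assembled in a second pass, it needs $\mathcal O(s)$ products with $A$, $M$ and $B^{-1}$, and a fixed number of vectors of length $n$.

**Theorem 14.** *Let $0<\eta,p<1$ and $1\le k\le n-1$, and let $\mathrm{cond}(B)$ be the spectral condition number of $B$. Suppose that*
$$N\ge\log_2\frac{3\kappa_\nu^2\,\mathsf{Rq}(z_0)}{\eta\lambda_1},\qquad s\ge\sqrt{\frac{\kappa_\nu}{\mathsf{gap}_k}}\Bigl(2k\ln\frac{73}\eta+\ln\bigl(n\kappa_\nu\,\mathrm{cond}(B)\bigr)+3\ln\frac{2N}p\Bigr).$$
*Then $\mathsf{Rq}(z_N)\le(1+\eta)\lambda_1$ with probability at least $1-p$.*

*Proof.* See Appendix A.3. ∎

With $\eta=\mathsf{gap}_1/2$, the vector $x_0=z_N$ satisfies $\epsilon\le1/2$ with probability at least $1-p$, and Corollary 10 applies. From any start, the two phases together cost $k\sqrt{\kappa_\nu/\mathsf{gap}_k}$ products, up to logarithmic factors. Unlike Algorithm 1, the first phase needs a priori bounds in order to choose $s$ and $N$.

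## 5 Elliptic eigenvalue problems with Schwarz preconditioners

Let $\Omega\subset\mathbb R^d$, with $d=2$ or $3$, be a bounded polygonal or polyhedral domain. Let $a(\cdot,\cdot)$ be a bounded symmetric form on $H_0^1(\Omega)$ with $a(v,v)\ge\alpha\|\nabla v\|_{L^2}^2$ for some $\alpha>0$. Take $A$ and $M$ to be the stiffness and mass matrices of a finite element space $V_h\subset H_0^1(\Omega)$, and let $V_H\subset V_h$ be a coarse space.

Under the standard assumptions of [22], the two-level overlapping Schwarz preconditioner with overlap proportional to $H$ has $\kappa_\nu\le C$. The two-dimensional Bramble–Pasciak–Schatz preconditioner has $\kappa_\nu\le C(1+\ln(H/h))^2$.

For these problems, the number of eigenvalues close to $\lambda_1$ is bounded independently of the mesh. Let $\Lambda\ge\lambda_1$ be a fixed upper bound, let $b_d$ be the volume of the unit ball, and put
$$k_\Omega=b_d|\Omega|\Bigl(\frac{(d+2)\Lambda}{2\pi^2d\,\alpha}\Bigr)^{d/2}.$$

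**Theorem 15.** *Suppose that $\lambda_n\ge2\lambda_1$ and $\mathsf{Rq}(x_0)\le(\lambda_1+\lambda_2)/2$. For $m\ge1$, Algorithm 1 satisfies*
$$\mathsf{Rq}(x_m)-\lambda_1\le4\Bigl(\frac{73}{\mathsf{gap}_1}\Bigr)^{2k_\Omega}\exp\Bigl(-(m-1)\sqrt{2/\kappa_\nu}\Bigr)\bigl(\mathsf{Rq}(x_0)-\lambda_1\bigr).$$

*Proof.* Let $k$ be the number of discrete eigenvalues smaller than $2\lambda_1$. Then $1\le k\le n-1$ and $\mathsf{gap}_k\ge1/2$, so $\kappa_k\le2\kappa_\nu$.

The Li–Yau inequality [11] states that the $k$th Dirichlet eigenvalue of $-\Delta$ on $\Omega$ is at least $\frac{4\pi^2d}{d+2}\bigl(k/(b_d|\Omega|)\bigr)^{2/d}$. By conformity and the min–max principle, $\lambda_k$ is at least $\alpha$ times this number. Since $\lambda_k<2\Lambda$, we obtain $k\le k_\Omega$. The claim now follows from (2) with $\epsilon\le1/2$. ∎

**Remark 16.** In the setting of [18], the domain is convex, the coefficients are Lipschitz and the elements are piecewise linear. The coarse eigenvector $x_0$ then satisfies $\mathsf{Rq}(x_0)-\lambda_1\le C_0\lambda_1H^2$ for small $H$ [4]. Hence Theorem 15 applies once
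$$H^2\le\frac{\mathsf{gap}_1}{2C_0}.$$
The corresponding theorem of [18] requires $H\le(\mathsf{gap}_1^3-\mathsf{gap}_1^4)/\kappa_\nu^4$ and gives the rate $1-C(\mathsf{gap}_1/\kappa_\nu)^{1/2}$. In Theorem 15, the coarse mesh condition does not involve $\kappa_\nu$, and the rate does not involve any gap.

## 6 Concluding remarks

Below the second eigenvalue, the generalized Davidson method reproduces a PCG run on a sharply enclosed matrix. Bounds for PCG that discount outlying eigenvalues therefore carry over to the eigenvalue problem, and they remove the first gap from the accelerated rate.

These results rely on keeping the search directions, at least within a restart cycle. We do not claim them for the short recurrences of RAP or LOPCG, and we report no numerical experiments. Extensions to a multiple smallest eigenvalue and to finite precision remain to be studied.

## Appendix A. Deferred proofs

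### A.1 Proof of Proposition 4

Assume $\alpha K_0\preceq\widetilde K\preceq\beta K_0$. Then $\widetilde Kx_0=0$, and the spectrum of $Z^{\mathsf T}\widetilde KZ$ lies in $[\alpha,\beta]$. Hence
$$\alpha\|y\|_{\widetilde K}^2\le\|\widetilde Ky\|_S^2\le\beta\|y\|_{\widetilde K}^2\qquad\text{for all }y.$$
By (6) and Galerkin orthogonality, $\|y_*\|^2_{\widetilde K}=\delta_0$ and $\|y_1\|^2_{\widetilde K}=\delta_0-\delta_1$. Taking $y=y_*$ and $y=y_1$ gives
$$\alpha\le\frac{\|r_0\|_S^2}{\delta_0},\qquad\beta\ge\frac{\|r_0-r_1\|_S^2}{\delta_0-\delta_1}.$$

Let $M=I$, $K=\mathrm{diag}(0,1,L)$ and $A=I+K$, with a scalar $L\to\infty$. Choose $t^2=\epsilon_*/(1-\epsilon_*)$, $x_0=(1,t,L^{-1})^{\mathsf T}$ and $\mathcal V_1=\mathrm{span}\{x_0,u_3\}$. Then $x_1=(1,t,0)^{\mathsf T}$, $\delta_1=\epsilon_*$, and
$$\delta_0-\delta_1=\frac{L-\epsilon_*}{L^2(1+t^2)+1},\qquad\|r_0\|_S^2=(1-\delta_0)^2t^2+\frac{(L-\delta_0)^2}{L^3},\qquad\|r_0-r_1\|_S^2\ge\frac{(L-\delta_0)^2}{L^3}.$$
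Thus $\epsilon=\delta_0\to\epsilon_*$, $\limsup\alpha\le1-\epsilon_*$ and $\liminf\beta\ge1+t^2=(1-\epsilon_*)^{-1}$.

Since $u_3^{\mathsf T}r_0>0$, some symmetric positive definite $B$ satisfies $Bu_3=r_0$. These examples therefore also arise from Algorithm 1. ∎

### A.2 Proof of Lemma 8

Let $d=\lfloor\sqrt{b/a}\rfloor$, so that $\frac12\le d\sqrt{a/b}\le1$, and put $m'=m-l-pd$. If $m'<0$, the claimed bound is at least $2(73e^{-2})^p>1$, and $q=1$ suffices. Assume $m'\ge0$.

On $[0,b]$, the function
$$\psi(t)=\sin^2\bigl(d\arcsin\sqrt{t/b}\bigr)=\tfrac12\bigl(1-\cos(d\arccos(1-2t/b))\bigr)$$
is a polynomial of degree $d$ with $\psi(0)=0$ and $0\le\psi\le1$. For $0<\zeta<a$, we have $d\arcsin\sqrt{\zeta/b}\le\pi/2$, and therefore
$$\psi(\zeta)\ge\frac{4d^2\zeta}{\pi^2b}\ge\frac{\zeta}{\pi^2a}.$$

Define $q$ as the product of the following factors, each equal to $1$ at $t=0$.

- For each $\zeta_i<a$, take $1-\psi(t)/\psi(\zeta_i)$. It vanishes at $\zeta_i$ and has modulus at most $\pi^2a/\zeta_i$ on $[0,b]$.
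- For each point $\zeta>b$ of $\Sigma$, take $1-t/\zeta$. It vanishes at $\zeta$ and has modulus at most $1$ on $[0,b]$.
- Take the normalized Chebyshev polynomial of degree $m'$ for $[a,b]$, or $(1-t/a)^{m'}$ if $a=b$. Its modulus on $[a,b]$ is at most $2\exp(-2m'\sqrt{a/b})$.

The degree of $q$ is at most $m$. The bound follows from $\exp(2pd\sqrt{a/b})\le e^{2p}$ and $\pi^2e^2<73$. ∎

### A.3 Proof of Theorem 14

For $\sigma\ge\lambda_1$, let $f(\sigma)=\max_{y\ne0}y^{\mathsf T}(\sigma M-A)y/y^{\mathsf T}By$. We have $\sigma M-A\preceq(\sigma/\lambda_1-1)A$, with equality of the two forms at $u_1$. Hence
$$\nu_{\min}(\sigma/\lambda_1-1)\le f(\sigma)\le\nu_{\max}(\sigma/\lambda_1-1).\tag{9}$$
Call round $i$ *successful* if the maximum in Step 2 is at least $\frac45f(\sigma_i)$.

*One round.* Condition on the earlier rounds, and suppose $\sigma=\sigma_i>(1+\eta)\lambda_1$. Write $f=f(\sigma)$, so that $f\ge\eta\nu_{\min}$. Let $0=t_1\le\dots\le t_n$ be the eigenvalues of $C_i+fI$, with $B$-orthonormal eigenvectors $w_j$. Put
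$$a=\tfrac15\max\{f,\nu_{\min}\mathsf{gap}_k\},\qquad b=\nu_{\max}+f.$$
Then $t_n\le b$, $b/a\le10\kappa_\nu/\mathsf{gap}_k$ and $b/f\le2\kappa_\nu/\eta$.

At most $k-1$ of the $t_j$ lie in $[f/5,a)$. Indeed, this interval is empty if $f\ge\nu_{\min}\mathsf{gap}_k$. Otherwise (9) gives $\sigma<\lambda_{k+1}$, and the Courant–Fischer theorem yields
$$t_{k+1}\ge\nu_{\min}(1-\sigma/\lambda_{k+1})+\nu_{\min}(\sigma/\lambda_1-1)\ge\nu_{\min}\mathsf{gap}_k\ge a.$$
Each $t_j\in[f/5,a)$ satisfies $a/t_j\le1/\eta$. Let $p'=p/(2N)$. By Lemma 8 and the choice of $s$, there is a polynomial $q$ of degree at most $s$ with $q(0)=1$ such that, whenever $t_j\ge f/5$,
$$q(t_j)^2\le4\Bigl(\frac{73}\eta\Bigr)^{2k-2}e^{-s\sqrt{\mathsf{gap}_k/\kappa_\nu}}\le\frac\eta{10\kappa_\nu}\cdot\frac{(p')^3}{n\,\mathrm{cond}(B)}=:\theta.$$

Expand $B^{-1}\omega_i=\sum_j\beta_jw_j$. The coefficient $\beta_1=w_1^{\mathsf T}\omega_i$ is a centered Gaussian with variance at least $1/\lambda_{\max}(B)$. The sum $\sum_j\beta_j^2=\omega_i^{\mathsf T}B^{-1}\omega_i$ has mean at most $n/\lambda_{\min}(B)$. By the bound on the Gaussian density and Markov's inequality, with probability at least $1-2p'$,
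$$\beta_1^2\ge\frac{(p')^2}{\lambda_{\max}(B)}\qquad\text{and}\qquad\sum_j\beta_j^2\le\frac n{p'\lambda_{\min}(B)}.$$
On this event, the nonzero vector $y=q(C_i+fI)B^{-1}\omega_i$ lies in the Krylov space and satisfies
$$y^{\mathsf T}\bigl(\sigma M-A-\tfrac45fB\bigr)y=\sum_j\Bigl(\frac f5-t_j\Bigr)q(t_j)^2\beta_j^2\ge\frac f5\beta_1^2-b\theta\sum_j\beta_j^2\ge0.$$
Thus the round is successful with conditional probability at least $1-p/N$.

*All rounds.* With probability at least $1-p$, every round with $\sigma_i>(1+\eta)\lambda_1$ is successful. Suppose that this holds and that $\sigma_N:=\mathsf{Rq}(z_N)>(1+\eta)\lambda_1$. Then all $N$ rounds are successful. We derive a contradiction with a potential argument of the kind used by Radzik [17] for Newton's method in fractional optimization.

Put $f_i=f(\sigma_i)$ and $h_i=\sigma_i-\sigma_{i+1}>0$. The affine function
$$g_i(t)=\frac{y_i^{\mathsf T}(tM-A)y_i}{y_i^{\mathsf T}By_i}$$
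is bounded above by $f(t)$ and vanishes at $\sigma_{i+1}$. Its slope lies between $\frac45f_i/h_i$ and $\nu_{\max}/\lambda_1$. For $i\ge1$, it follows that
$$f_{i-1}\ge g_i(\sigma_{i-1})\ge\frac{4f_i}{5h_i}(h_{i-1}+h_i)\ge\frac85f_i\sqrt{h_{i-1}/h_i}.$$
So $f_i^2/h_i$ decreases by a factor of more than two in each round. On the other hand, (9), the slope bounds and $h_{N-1}\le\sigma_{N-1}-\lambda_1$ give
$$\frac{f_0^2}{h_0}\le\frac{5\nu_{\max}^2\sigma_0}{4\lambda_1^2}\qquad\text{and}\qquad\frac{f_{N-1}^2}{h_{N-1}}>\frac{\nu_{\min}^2\eta}{\lambda_1}.$$
Hence $2^N<\frac52\kappa_\nu^2\sigma_0/(\eta\lambda_1)$, contrary to the choice of $N$. ∎
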